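# Which Fiedler Vector Do Interacting Random Walks Find?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doshi and Eun approximate the Fiedler vector of a graph with two competing groups of $n$ random walkers. When the second Laplacian eigenvalue is multiple, there is a whole sphere of Fiedler vectors, and the fluid limit of the walkers has no preference among them. We show that on the time scale $n$ the walkers perform an explicit diffusion on this sphere, and that their stationary laws converge to its invariant law. This holds on every such graph, for every killing rate at which the fluid limit has a Fiedler fixed point. We then solve for the invariant law on hypercubes and on all graphs with a double eigenvalue. Under strong killing, the minimum bisections of the hypercube are its least likely Fiedler directions. On another family of graphs the walkers select two Fiedler vectors, with limiting probabilities $3/4$ and $1/4$. On a third family, starting at seven vertices, the two groups chase each other around the graph forever in a definite direction, although the graph is undirected.

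## 1 Introduction

Spectral bisection splits a graph by the signs of an eigenvector for the second smallest Laplacian eigenvalue [8]. On cycles, square grids, hypercubes and many other graphs this eigenvalue is multiple, and the choice of eigenvector matters. On the $d$-dimensional hypercube, a single coordinate and the sum of all coordinates are both Fiedler vectors. The first gives a minimum bisection, while the second cuts order $\sqrt d$ times as many edges.

Doshi and Eun [6] compute a Fiedler vector with two groups of $n$ walkers. Walkers of opposite groups kill each other when they share a vertex, and a killed walker moves to a random member of its own group. In the limit $n\to\infty$, the difference of the two densities follows a rescaled heat equation. This mechanism appeared earlier in the annihilating–branching systems of Burdzy, Hołyst, Ingerman and March [2], and Burdzy and Quastel [3] proved a hydrodynamic limit for such a system. The long-run analysis in [6] treats the normalized eigenvectors as isolated fixed points. For a multiple eigenvalue they form a continuum, and the heat equation simply preserves the initial direction within the eigenspace. We know of no result, for either model, on which directions the particles occupy in the long run.

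In this paper we answer that question for the process of [6]. Theorem 5.3 identifies the motion of the direction and the limit of the stationary laws. It also covers graphs whose low eigenvalues are separated by $O(1/n)$. The limiting motion need not be reversible. Suppose that one vertex is adjacent to all others, and that deleting it leaves three components of different sizes. Under strong killing, each group then circulates on average from the smallest component to the middle one, to the largest, and back (Theorem 6.3).

Diffusion limits along an attracting manifold of fixed points go back to Katzenberger [10]; see also [14]. We use his idea of testing the generator on functions that the flow conserves. Related limits are known for plane rotators [1] and multi-colour Fleming–Viot systems [17], and selection of an invariant measure by noise is studied in [13]. That state-dependent noise can drive a current goes back to Büttiker [4]. Lin and Lu [11, 12] find currents in one-type Fleming–Viot systems with a prescribed inhomogeneous killing rate. Three steps here are specific to competing walkers: a comparison principle that makes the sphere attracting, an identity that puts the noise in closed form, and an estimate that keeps the stationary law away from the unstable fixed points.

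Section 2 recalls the process, Section 3 computes its noise, and Section 4 analyzes the deterministic flow. Section 5 combines these into the diffusion limit, which Section 6 solves on specific graphs. Section 7 treats reversible kernels, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Basic notation

Let $G$ be a connected undirected graph on $N$ vertices, with edge weights $A_{ij}$ and Laplacian $L$. Let $\lambda$ be the second smallest eigenvalue of $L$ and $E$ its eigenspace. We assume $\dim E\ge2$. Write $P$ for the orthogonal projection onto $E$ and $\mathbb S$ for the unit sphere of $E$. Fix $\beta>0$ such that every eigenvalue above $\lambda$ is at least $\lambda+\beta$.

Products, squares, absolute values and inequalities of vectors are entrywise. The Euclidean inner product is $x\cdot y$. The letters $C,c$ denote positive constants independent of $n$ and of the initial state.

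### 2.2 The interacting walks and their fluid limit

The state $\xi=(x,y)$ is a pair of probability vectors, the densities of the two groups. In the process $\xi^n(t)$, a walker of type $x$, respectively $y$, moves from $j$ to $i\neq j$ at total rate

$$n x_j(A^n_{ij}+\kappa y_jx_i),\qquad\text{respectively}\qquad n y_j(A^n_{ij}+\kappa x_jy_i).\tag{1}$$

We make two assumptions.

- **A1:** $\kappa>N\lambda$.
- **A2:** The $A^n$ are symmetric positive weights on the edges of $G$, with Laplacian $L+B_n/n$, where $B_n\to B$.

The process of [6] has $B_n=0$. Remark 4.3 shows that A1 is necessary. The chain is finite and irreducible, and we write $\mathcal L_n$ for its generator and $\pi_n$ for its stationary law. For a state $\xi$, put

$$z=x-y,\quad s=x+y,\quad \Lambda=\kappa\,x\cdot y,\quad \zeta=Pz,\quad r=\|\zeta\|,\quad \theta=\zeta/r .$$

The *direction* $\theta\in\mathbb S$ is given an arbitrary fixed value when $r=0$. A superscript $n$ denotes these quantities along $\xi^n$.

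The fluid limit is the flow $\varphi_t$ of

$$\dot x=-Lx+\Lambda x-\kappa xy,\qquad \dot y=-Ly+\Lambda y-\kappa xy.\tag{2}$$

In particular $\dot z=(\Lambda-L)z$. The drift of the chain is exactly (2), with $L+B_n/n$ in place of $L$ [6, Proposition 3.1]. For fixed $T,\varepsilon>0$ and every initial state $\xi$,

$$\mathbb P_\xi\Big(\sup_{t\le T}\|\xi^n(t)-\varphi_t(\xi)\|>\varepsilon\Big)\le Ce^{-cn}.\tag{3}$$

This is the standard estimate for a Lipschitz drift and jumps of size $O(1/n)$ at rate $O(n)$; see [6, Theorem 3.4] or [5]. The matrix $B_n$ only adds $O(1/n)$ in Gronwall's inequality.

## 3 The noise acting on the direction

We extend each smooth function $H$ on $\mathbb S$ to $E\setminus\{0\}$ by $H(\zeta)=H(\zeta/\|\zeta\|)$, and regard it as a function of the state. Quadratic forms on $E$ are identified with symmetric operators. Define

$$\mathcal C_\xi(f)=\sum_{i,j}\big(A_{ij}s_j+\kappa x_jy_js_i\big)(f_i-f_j)^2,\qquad f\in E .$$

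**Proposition 3.1.** *For each $\delta>0$, uniformly over states with $r\ge\delta$,*

$$n\mathcal L_nH=\tfrac12\operatorname{tr}\big(\mathcal C_\xi\nabla^2H(\zeta)\big)-\nabla H(\zeta)\cdot Bz+o(1).$$

*Proof.* A move from $j$ to $i$ changes $\zeta$ by $\pm P(e_i-e_j)/n$. The two rates in (1) add up to $n(A^n_{ij}s_j+\kappa x_jy_js_i)$. In Taylor's formula, the second-order terms therefore give the trace, and the remainder contributes $O(1/n)$. The first-order terms give

$$n(\Lambda-\lambda)\,\nabla H(\zeta)\cdot\zeta-\nabla H(\zeta)\cdot B_nz .$$

Homogeneity gives $\nabla H(\zeta)\cdot\zeta=0$. ∎

The relocation part of $\mathcal C_\xi$ couples all pairs of vertices. At a Fiedler fixed point, however, it is exactly equal to the walking part.

**Proposition 3.2.** *If $\xi$ is a fixed point of (2) with $z\in E\setminus\{0\}$, then*

$$\mathcal C_\xi(f)=2\sum_{\{i,j\}}A_{ij}(s_i+s_j)(f_i-f_j)^2,\qquad f\in E,$$

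*where the sum is over edges.*

*Proof.* Put $\mu=\kappa xy$. Since $\dot z=0$, we have $\Lambda=\lambda$, so $\sum_j\mu_j=\lambda$. Adding the equations in (2) gives $2\mu=(\lambda-L)s$, and hence $\mu\cdot f=0$. Using $\sum_i s_i=2$,

$$\sum_{i,j}\mu_js_i(f_i-f_j)^2=\lambda\,s\cdot f^2+2\mu\cdot f^2=s\cdot\big(2\lambda f^2-L(f^2)\big).$$

The walking part has the same value, because $\sum_iA_{ij}(f_i-f_j)^2=2f_j(Lf)_j-(L(f^2))_j$. ∎

## 4 The deterministic flow and its sphere of fixed points

### 4.1 The Fiedler component persists

Along a solution of (2), let $\rho(t)=\exp\int_0^t(\Lambda-\lambda)$. Since $z\perp\mathbf 1$ and $\|z(0)\|\le\sqrt2$,

$$\zeta(t)=\rho(t)\zeta(0),\qquad \|z(t)-\zeta(t)\|\le\sqrt2\,\rho(t)e^{-\beta t}.\tag{4}$$

Thus the flow conserves $\theta$. Also $0\le\Lambda\le\kappa$, so $e^{-\lambda t}\le\rho(t)\le e^{\kappa t}$.

**Lemma 4.1.** *There are $c_0,\delta_0>0$ and an integer $T_0\ge2$ such that every solution satisfies:*

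1. *all entries of $x(t)$ and $y(t)$ are at least $c_0$ for $t\ge1$;*
2. *$\rho(T_0)\ge2$ if $r(0)\le\delta_0$;*
3. *$r(T_0)\ge2\min(r(0),\delta_0)$, and $r(t)\ge e^{-\lambda T_0}\min(r(0),\delta_0)$ for all $t\ge0$.*

*Proof.* From $\dot x\ge-(L+\kappa)x$ we get $x(t)\ge e^{-\kappa}e^{-L}x(t-1)$, and likewise for $y$. All entries of $e^{-L}$ are positive, which proves part 1.

Put $a=\kappa/N-\lambda>0$. Since $\|s\|^2\ge4/N$,

$$\Lambda-\lambda=\tfrac\kappa4\big(\|s\|^2-\|z\|^2\big)-\lambda\ge a-\tfrac\kappa4\|z\|^2.$$

Together with (4), this gives

$$\frac{d}{dt}\rho^{-2}\le-2a\rho^{-2}+\frac\kappa2\big(r(0)^2+2e^{-2\beta t}\big).$$

Hence $\rho(t)^{-2}\le\kappa r(0)^2/(4a)+o(1)$ as $t\to\infty$, uniformly in the initial state. With $\delta_0^2=a/(2\kappa)$ and $T_0$ large, we obtain

$$\rho(T_0)^{-2}\le\tfrac18\big(1+r(0)^2/\delta_0^2\big).$$

This proves part 2 and the first bound in part 3. The second follows by iteration and $\dot r\ge-\lambda r$. ∎

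### 4.2 One fixed point in each direction

To evaluate the noise we need convergence of both densities, in addition to that of the normalized difference studied in [6].

**Theorem 4.2.** *For each $\theta\in\mathbb S$ there is exactly one vector $w=w(\theta)\ge|\theta|$ satisfying*

$$(\lambda-L)w=\kappa\,\frac{w^2-\theta^2}{S},\qquad S=S(\theta)=\sum_iw_i.\tag{5}$$

*It is positive, depends smoothly on $\theta$, and satisfies*

$$\big\|w-|\theta|\big\|^2\le\frac{N\lambda}{\kappa-N\lambda}.\tag{6}$$

*The state $\xi^*(\theta)=\big((w+\theta)/S,\ (w-\theta)/S\big)$ is a fixed point of (2). For every $\delta>0$, we have $\varphi_t(\xi)\to\xi^*(\theta(\xi))$ as $t\to\infty$, uniformly on $\{r\ge\delta\}$.*

The proof rescales the competitive system (2) into a cooperative one. It then uses the classical ratio comparison for sublinear cooperative systems, as in [15].

*Proof.* Call a solution of (2) *$\theta$-admissible* if it is defined in the state space for all $t\in\mathbb R$, has direction $\theta$, and has $\inf_t r(t)>0$. Applying (4) from a starting time that tends to $-\infty$ shows that $z=r\theta$ along such a solution.

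Put $W=s/r$. Then $W\ge|\theta|$, and by Lemma 4.1 the entries of $W$ are bounded above and away from zero. Using $\dot r=(\Lambda-\lambda)r$, $4xy=s^2-z^2$ and $r=2/\sum_jW_j$, we find

$$\dot W=(\lambda-L)W-\kappa\,\frac{W^2-\theta^2}{\sum_jW_j}.\tag{7}$$

*Uniqueness.* Let $W,\widetilde W$ come from two $\theta$-admissible solutions, and suppose that $\gamma=\sup_{t,i}W_i(t)/\widetilde W_i(t)>1$. By shifting time and passing to a locally uniform limit, we may assume that the supremum is attained at time $0$.

At any vertex $i$ where it is attained, $W_i-\gamma\widetilde W_i$ has derivative zero. We have $\sum_j W_j\le\gamma\sum_j\widetilde W_j$ and $W_i^2\ge\theta_i^2$, so (7) gives

$$0\le\sum_jA_{ij}\big(W_j-\gamma\widetilde W_j\big)-\kappa\Big(\gamma-\frac1\gamma\Big)\frac{\theta_i^2}{\sum_j\widetilde W_j}.$$

Both contributions on the right are nonpositive. Thus $\theta_i=0$, and the supremum is also attained at every neighbour of $i$. Connectivity forces $\theta=0$, a contradiction.

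By symmetry $W=\widetilde W$. Since $W$ determines the state, there is at most one $\theta$-admissible solution. It equals its own time shifts, so it is constant.

*Existence.* Start the flow from $x=\mathbf 1/N+\varepsilon\theta$ and $y=\mathbf 1/N-\varepsilon\theta$, with $\varepsilon>0$ small. By Lemma 4.1, $r$ stays bounded below. Time shifts of this solution therefore have a $\theta$-admissible limit, which is constant and so solves (5).

Conversely, summing (5) over the vertices gives

$$\lambda S^2=\kappa(\|w\|^2-1).\tag{8}$$

So every solution $w\ge|\theta|$ of (5) defines a state $\xi^*(\theta)$ with $\Lambda=\lambda$. By (5) this state is a fixed point. Hence $w$ is unique, and Lemma 4.1 gives $w>|\theta|$.

*Smoothness.* The Jacobian of the right side of (7) at $w$ is

$$J=\lambda-L-\frac{2\kappa}S\operatorname{diag}(w)+\frac\kappa{S^2}(w^2-\theta^2)\mathbf 1^T .$$

It is irreducible with nonnegative off-diagonal entries, and $Jw=-2\kappa\theta^2/S$. Pairing this identity with the positive left Perron vector shows that the Perron eigenvalue is negative. Thus $J$ is invertible and the implicit function theorem applies.

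*Convergence.* Let $r(\xi_k)\ge\delta$, $\theta(\xi_k)\to\theta$ and $t_k\to\infty$. By Lemma 4.1, every subsequential limit of $t\mapsto\varphi_{t_k+t}(\xi_k)$ is $\theta$-admissible. Hence $\varphi_{t_k}(\xi_k)\to\xi^*(\theta)$. Compactness of $\mathbb S$ and continuity of $\xi^*$ give uniform convergence.

Finally, (8) and $S^2\le N\|w\|^2$ give $\|w\|^2-1\le N\lambda/(\kappa-N\lambda)$. This implies (6), since $(w-|\theta|)^2\le w^2-\theta^2$. ∎

**Remark 4.3.** Without A1 there is no fixed point with $z\in E\setminus\{0\}$. At such a point $\Lambda=\lambda$, both densities are positive, and one of them, say $x$, is not constant. Dividing its equation by $x_i$ and summing gives

$$\kappa-N\lambda=\sum_{\{i,j\}}A_{ij}\frac{(x_i-x_j)^2}{x_ix_j}>0 .$$

## 5 From the deterministic flow to a diffusion on the sphere

Write $\mathcal M=\xi^*(\mathbb S)$. The set $\{r=0\}$ is invariant under the flow, so only noise can remove the walkers from it. The next result shows that it does.

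**Proposition 5.1.** (Proof in Appendix A.) *There is $\delta_*>0$ such that $\pi_n(r<\delta_*)\le Ce^{-cn}$.*

**Proposition 5.2.** *Let $0<\delta\le\delta_0$ and $\delta'=e^{-\lambda T_0}\delta/2$. For each $\varepsilon>0$ there is $T$ with the following property. Uniformly over initial states with $r\ge\delta$, with probability tending to one, $r^n\ge\delta'$ on $[0,n^2]$ and $\operatorname{dist}(\xi^n,\mathcal M)\le\varepsilon$ on $[T,n^2]$.*

*Proof.* By Theorem 4.2, choose an integer $T\ge T_0$ after which the flow from $\{r\ge\delta'\}$ stays within $\varepsilon/2$ of $\mathcal M$. Apply (3) at each integer time $k\le n^2$ and take a union bound. With probability tending to one, for every such $k$, the process stays on $[k,k+T+1]$ within $\min(\varepsilon,\delta')/2$ of the flow restarted from $\xi^n(k)$.

On this event, Lemma 4.1 gives $r^n\ge\delta$ at multiples of $T_0$, by induction, and $r^n\ge\delta'$ in between. For $t\ge T$, compare with the flow restarted at time $\lfloor t\rfloor-T$. ∎

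For $\theta\in\mathbb S$ and $w=w(\theta)$, define a bilinear form on $E$ and an operator on $\mathbb S$ by

$$\mathcal E_\theta(f,g)=\sum_{\{i,j\}}A_{ij}(w_i+w_j)(f_i-f_j)(g_i-g_j),$$

$$\mathcal AH(\theta)=\frac{S(\theta)}2\operatorname{tr}\big(\mathcal E_\theta\nabla^2H(\theta)\big)-\nabla H(\theta)\cdot B\theta.\tag{9}$$

The coefficients are smooth, and $\mathcal A$ is elliptic because $\mathcal E_\theta(f,f)\ge2\lambda\min_iw_i\,\|f\|^2$. On a compact connected manifold, such an operator has a well-posed martingale problem and a unique invariant probability measure, with a smooth positive density [9, Chapter V]. Call the diffusion $\Theta$ and its invariant law $\nu$.

**Theorem 5.3.** *Assume A1 and A2.*

1. *Suppose that $\mathbb P(r^n(0)\ge\delta)\to1$ for some $\delta>0$, and that $\theta^n(0)$ converges in law to $\Theta(0)$. Then $(\theta^n(nt))_{t\ge0}$ converges in law to $\Theta$ in the Skorokhod topology.*
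2. *The stationary laws $\pi_n$ converge weakly to the image of $\nu$ under $\xi^*$.*

*Proof.* At $\xi^*(\theta)$ we have $z=r\theta$, $s=rw$ and $r=2/S$. Proposition 3.2 gives $\mathcal C_\xi=2r\mathcal E_\theta$. The derivatives $\nabla H$ and $\nabla^2H$ are homogeneous of degrees $-1$ and $-2$. So the expression in Proposition 3.1, which is continuous on $\{r>0\}$, equals $\mathcal AH(\theta)$ on $\mathcal M$.

We may assume $\delta\le\delta_0$ and $r^n(0)\ge\delta$. Stop the process when $r^n<\delta'$. By Proposition 5.2, stopping does not affect the limit. Up to that time,

$$H(\theta^n(nt))-\int_0^tn\mathcal L_nH(\xi^n(n\tau))\,d\tau$$

is a martingale, and the integrand is bounded uniformly in $n$. Taking for $H$ the coordinates and their squares bounds the drift and the rate of predictable quadratic variation. The processes are therefore tight [7, Chapter 3]. Their limits are continuous because the jumps are $O(1/n)$.

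For each $\tau>0$, Proposition 5.2 shows that the integrand differs from $\mathcal AH(\theta^n(n\tau))$ by a quantity tending to zero in probability. By bounded convergence, every limit solves the martingale problem for $\mathcal A$. This proves part 1.

Now start from $\pi_n$. Propositions 5.1 and 5.2 and stationarity show that every weak limit of $\pi_n$ is carried by $\mathcal M$. By part 1, the law of its direction is invariant for $\Theta$, so it equals $\nu$. ∎

Since $\nu$ has a positive density, the walkers never settle on one Fiedler vector. This remains true when $B_n$ makes the second eigenvalue simple, so they do not resolve a splitting of order $1/n$. In return, a single run reveals the whole eigenspace.

**Corollary 5.4.** *Almost surely,*

$$\lim_{n\to\infty}\lim_{T\to\infty}\frac1T\int_0^Tz^n(t)z^n(t)^T\,dt=\int_{\mathbb S}\frac{4\,\theta\theta^T}{S(\theta)^2}\,\nu(d\theta),$$

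*and the range of this matrix is exactly $E$.*

*Proof.* Use the ergodic theorem for the finite chain, Theorem 5.3, and positivity of the density. ∎

## 6 Results on specific graphs

In this section $B=0$. By (6), $w(\theta)\to|\theta|$ uniformly as $\kappa\to\infty$. This limit is always taken after $n\to\infty$. The hypercubes and cones below have unit edge weights.

### 6.1 Hypercubes

On $\{\pm1\}^d$, with $d\ge2$ and $N=2^d$, we have $\lambda=2$. The unit Fiedler vectors are $\theta(\sigma)=N^{-1/2}\sum_ka_k\sigma_k$ with $\|a\|=1$.

**Theorem 6.1.** *For every $\kappa>2N$, the diffusion $\Theta$ is a time-changed spherical Brownian motion, and $\nu$ has density proportional to $S^{-2}$. As $\kappa\to\infty$, this density converges uniformly to a multiple of*

$$\Big(\mathbb E\Big|\sum_ka_k\sigma_k\Big|\Big)^{-2},\tag{10}$$

*where $\sigma$ is uniform on the cube. The minimizers of (10) are exactly the signed coordinate functions. Its maximum is twice its minimum.*

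*Proof.* The edges in direction $k$ form a perfect matching, so their weights $w_i+w_j$ add up to $S$. Hence $\mathcal E_\theta(f,f)=4S\|f\|^2/N$ and $\mathcal A=(2S^2/N)\Delta_{\mathbb S}$. The invariant density is therefore proportional to $S^{-2}$. By (6), $S\to\|\theta\|_1=\sqrt N\,\mathbb E|\sum_k a_k\sigma_k|$ uniformly.

The expectation is at most $1$. Equality requires $(\sum_k a_k\sigma_k)^2$ to be constant, which means that only one $a_k$ is nonzero. Szarek's inequality [16] says that the expectation is at least $1/\sqrt2$, and this value is attained at $a=(1,1,0,\dots,0)/\sqrt2$. ∎

The coordinate cuts are the minimum bisections of the cube, so the best cuts lie where the limiting density is smallest.

### 6.2 Graphs with a double eigenvalue

Let $\dim E=2$. Parametrize $\mathbb S$ by an angle $\alpha$, write $\theta'=d\theta/d\alpha$, and set

$$D=\frac S2\,\mathcal E_\theta(\theta',\theta'),\qquad R=\frac{\mathcal E_\theta(\theta,\theta')}{\mathcal E_\theta(\theta',\theta')},\qquad U(\alpha)=\int_0^\alpha R .$$

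Let $\alpha^n(t)$ be the total angle swept by $\zeta^n$. Each jump contributes its angle in $(-\pi,\pi]$, and jumps to or from $\zeta=0$ contribute zero. By the ergodic theorem, $\alpha^n(t)/t$ converges almost surely to a constant $\omega_n$.

**Theorem 6.2.** *Put*

$$g(\alpha)=\int_\alpha^{\alpha+2\pi}e^{2U(\tau)-2U(\alpha)}\,d\tau,\qquad \mathcal Z=\int_0^{2\pi}\frac gD\,d\alpha .$$

*Then*

$$\nu(d\alpha)=\frac{g(\alpha)}{\mathcal Z D(\alpha)}\,d\alpha,\qquad \lim_{n\to\infty}n\omega_n=\frac{2\pi}{\mathcal Z}\big(1-e^{2U(2\pi)}\big).$$

*Proof.* On the unit circle, the angle has gradient $\theta'$ and Hessian $-(\theta\theta'^T+\theta'\theta^T)$. So (9) reads $\mathcal Ah=D(h''-2Rh')$. The function $g$ is positive and periodic, and $g'+2Rg=e^{2U(2\pi)}-1$. Integration by parts gives $\int(h''-2Rh')g\,d\alpha=0$ for all smooth periodic $h$, which identifies $\nu$.

The constant $\omega_n$ is the $\pi_n$-average of the angular drift $b_n$, and $|b_n|\le Cn$. By Proposition 5.1, the set $\{r<\delta_*\}$ contributes $O(n^2e^{-cn})$ to $n\omega_n$. On its complement, Proposition 3.1 applies uniformly to local branches of the angle. Theorem 5.3 now gives

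$$n\omega_n\to-2\int DR\,d\nu=-\frac1{\mathcal Z}\int_0^{2\pi}(g'+2Rg)\,d\alpha ,$$

which is the stated limit. ∎

### 6.3 Perpetual rotation

Call $G$ a *three-part cone* if it has a vertex $o$ adjacent to all others, and $G-o$ has exactly three components $C_1,C_2,C_3$. Put $p_k=|C_k|/(N-1)$.

On vectors that vanish at $o$ and sum to zero, $L$ acts as the identity plus the Laplacian of $G-o$. The two remaining eigenvalues are $0$ and $N$. Thus $\lambda=1$, and $E$ is the plane of sum-zero vectors that vanish at $o$ and are constant on each $C_k$.

Describe $z\in E$ by its masses $Z_k=\sum_{i\in C_k}z_i$. The curve $\|z\|_1=2$ is a hexagon. Its vertex $Z=e_k-e_l$ corresponds to group $x$ occupying $C_k$ and group $y$ occupying $C_l$. Orient $\alpha$ along

$$e_2-e_3\ \to\ e_1-e_3\ \to\ e_1-e_2\ \to\ e_3-e_2\ \to\ e_3-e_1\ \to\ e_2-e_1\ \to\ e_2-e_3 .$$

In the *negative* direction, the groups take turns moving into the vacant component, each in the order $C_1\to C_2\to C_3\to C_1$.

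**Theorem 6.3.** *On every three-part cone with $|C_1|<|C_2|<|C_3|$, and for all sufficiently large $\kappa$,*

$$\lim_{n\to\infty}n\omega_n<0 .$$

*Thus, for all large $n$, the groups almost surely circulate in the order of increasing component size, at a net rate of order $1/n$.*

*Proof.* We first compute with $w=|\theta|$. If $z=r\theta$ lies on the hexagon, then $S=2/r$ and

$$\mathcal E_\theta(f,g)=\frac1r\sum_{k=1}^3|Z_k|f_kg_k,$$

where $f_k$ now denotes the value of $f$ on $C_k$.

Let $\eta$ vanish at $o$ and take the values $(\eta_1,\eta_2,\eta_3)=p\times Z$ on the components. Then $\eta\in E$ and $\eta\perp z$. The map $z\mapsto\eta$ is linear and nonzero, so $\eta=b\,r\theta'$ for a constant $b\ne0$.

On the first side of the hexagon, $Z=(u,1-u,-1)$ with $0\le u\le1$. Put

$$\ell(u)=p_1(1-u)-p_2u,\qquad q(u)=u(1-u)+2\ell(u)^2>0 .$$

Then $\eta=(\ell-1+u,\ \ell+u,\ \ell)$ and $d\eta/du=(p_3,p_3,p_3-1)$. It follows that

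$$\sum_k|Z_k|\eta_k^2=q,\qquad \sum_k|Z_k|\eta_k\frac{d\eta_k}{du}=(2p_3-1)\ell .$$

On the other hand, $d\eta=b(\theta'\,dr-r\theta\,d\alpha)$, so $\mathcal E_\theta(\eta,d\eta)/\mathcal E_\theta(\eta,\eta)=dr/r-R\,d\alpha$. Comparing these expressions gives

$$R\,d\alpha=\frac{dr}r+(1-2p_3)\frac{\ell}{q}\,du,\qquad D=\frac q{b^2r^4}.\tag{11}$$

The other sides are obtained by cyclic relabelling and a change of sign. Integrating around the hexagon, we get $U(2\pi)=2K$, where

$$K=\sum_{\rm cyc}(1-2p_3)\,I(p_1,p_2),\qquad I(p_1,p_2)=\int_0^1\frac{\ell(u)}{q(u)}\,du.\tag{12}$$

Lemma B.1 in Appendix B shows that $K>0$. By (6) and $q>0$, the coefficients $R$ and $D$ for finite $\kappa$ converge uniformly to those just computed. Hence $U(2\pi)>0$ for large $\kappa$, and Theorem 6.2 completes the proof. ∎

The smallest graphs covered have components of sizes $1,2,3$, and so have seven vertices.

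### 6.4 Selection of two Fiedler vectors

Consider three-part cones with component sizes $1,k,k$. Let $v_{\rm bal}$ be the unit vector proportional to $\mathbf 1_{C_2}-\mathbf 1_{C_3}$. Let $v_{\rm loc}$ be a unit Fiedler vector orthogonal to it. The first separates the two large components, while the second cuts off the pendant vertex.

**Theorem 6.4.** *For every $\varepsilon\in(0,1/2)$,*

$$\lim_{k\to\infty}\lim_{\kappa\to\infty}\nu\big(\operatorname{dist}(\theta,\pm v_{\rm bal})<\varepsilon\big)=\frac34,\qquad \lim_{k\to\infty}\lim_{\kappa\to\infty}\nu\big(\operatorname{dist}(\theta,\pm v_{\rm loc})<\varepsilon\big)=\frac14 .$$

*Proof.* By uniform convergence of $R$ and $D$, the inner limit is given by Theorem 6.2 with the coefficients (11). Since $I$ is antisymmetric and $p_2=p_3$, we have $K=0$. Thus $g$ is proportional to $e^{-2U}$.

The hexagon is a linear image of a regular one, so $r^2\,d\alpha/du$ is the same constant on all sides. By (11), the limiting law is proportional to

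$$e^{-2\Phi}\,\frac{du}q,$$

where $\Phi$ is a continuous primitive of $(1-2p_3)\ell\,du/q$, relabelled on each side.

On the two sides where $|Z_1|=1$, the relabelled $\ell$ is $p_2(1-2u)$ and $q\ge2/9$. There $\Phi$ has bounded variation, uniformly in $k$, and zero net change. The other four sides are copies of the first under the symmetries $Z\mapsto -Z$ and $2\leftrightarrow3$. On the first side $1-2p_3=p_1$ and $|\ell|/q\le(8u(1-u))^{-1/2}$. We can therefore normalize $\Phi$ so that $\Phi=O(p_1)$ on these four sides. The other two then carry bounded mass.

As $p_1\to0$, we have $q=u+2p_1^2+O(u^2+p_1u)$ on the first side, and $q$ stays bounded below away from $u=0$. Consequently, for $0\le a\le2$,

$$\int_0^{p_1^a}\frac{du}q=(2-a+o(1))\log\frac1{p_1}.$$

The event $|Z_1|<p_1^a$ thus has limiting probability $1-a/2$.

On the first side, the angle between $z$ and $v_{\rm bal}$ has tangent $u/\big((2-u)\sqrt{p_1}\big)$. This tends to $0$ for $u\le p_1^a$ when $a>1/2$, and to $\infty$ for $u\ge p_1^a$ when $a<1/2$. Letting $a$ tend to $1/2$ from both sides proves the theorem. ∎

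Lowering the weight of the pendant edge by $n^{-2}$ leaves $B=0$. It makes the Fiedler vector unique and close to $v_{\rm loc}$, while $v_{\rm bal}$ becomes the third eigenvector. In the same iterated limit, the walkers then spend three quarters of their time at the wrong eigenvector.

## 7 Extension to reversible Markov chains

Let the walkers move by a fixed irreducible kernel $Q$, reversible with respect to a probability vector $\varpi$. Let $\lambda$ be the spectral gap and $E$ the corresponding eigenspace of $-Q^T$, with $\dim E\ge2$. As in [6], use the norm $\|z\|^2=\sum_i z_i^2/\varpi_i$. For $\kappa>N\lambda$, Theorem 5.3 holds with $Q^T$ replacing $-L$ in (5), and with

$$\mathcal AH(\theta)=\frac S2\sum_{i\ne j}w_jQ_{ji}\,\partial^2_{P(e_i-e_j)}H(\theta).$$

Three points need checking.

- The new norm dominates the Euclidean one, so Lemma 4.1 holds with different constants.
- The comparison and Jacobian arguments use only irreducibility and nonnegative off-diagonal entries. In (8), the right side becomes $\kappa\sum_i(w_i^2-\theta_i^2)$. The bound (6) is not needed for Theorem 5.3.
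- In Proposition 3.2 one takes $f$ with $Qf=-\lambda f$, since these represent the linear functionals of $\zeta$. Both parts of the noise then equal $s\cdot(2\lambda f^2+Q(f^2))$.

## 8 Concluding remarks

When the Fiedler eigenvalue is multiple, the long-run output of the walkers is determined by their noise through the operator (9). The resulting law can disfavour the best cuts, concentrate near a few eigenvectors, or carry a permanent current. None of these effects is visible in the fluid limit. Our limit theorems keep the graph and $\kappa$ fixed as $n\to\infty$, and we have not estimated how large $n$ must be in terms of the graph.

## Appendix A. Proof of Proposition 5.1

Let $V=\min(r,\delta_0)^2$. We show that for a small $\delta_*\le e^{-\kappa T_0}\delta_0/2$, some $c_1>0$, and all large $n$,

$$\mathbb E_\xi V(\xi^n(T_0))-V(\xi)\ge\frac{c_1}{2n}\mathbf 1_{\{r(\xi)<\delta_*\}}-Ce^{-cn}.\tag{13}$$

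The left side has $\pi_n$-average zero, so (13) implies the proposition. Write $r_0=r(\xi)$.

*The case $r_0\ge\delta_*$.* Lemma 4.1 and (3) give $r^n(T_0)\ge\min(r_0,\delta_0)$ outside an event of exponentially small probability. This proves (13).

*The case $r_0<\delta_*$.* Put $\rho^n(t)=\exp\int_0^t(\Lambda^n-\lambda)$, which is bounded above and away from zero on $[0,T_0]$. The drift of $\zeta^n$ is $(\Lambda^n-\lambda)\zeta^n-PB_nz^n/n$. The product rule gives

$$\frac{\zeta^n(T_0)}{\rho^n(T_0)}=\zeta^n(0)+M+e,\qquad\|e\|\le\frac Cn .$$

Here $M$ is the terminal value of a mean-zero martingale, and

$$\mathbb E\|M\|^2=\frac1n\,\mathbb E\int_0^{T_0}\rho^n(t)^{-2}\operatorname{tr}\mathcal C_{\xi^n(t)}\,dt+O(n^{-2}).$$

The walking part alone gives $\mathcal C_\xi(f)\ge2\lambda\min_is_i\,\|f\|^2$. By Lemma 4.1 and (3), $\min_is_i^n\ge c_0$ throughout $[1,2]$ with probability tending to one, uniformly in $\xi$. Hence $c_1/n\le\mathbb E\|M\|^2\le C/n$, with constants independent of $\delta_*$. It follows that

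$$\mathbb E\Big\|\frac{\zeta^n(T_0)}{\rho^n(T_0)}\Big\|^2\ge r_0^2+\frac{c_1}n-\frac Cn\big(r_0+n^{-1/2}\big)\ge r_0^2+\frac{c_1}{2n},$$

provided $\delta_*$ is small and $n$ is large.

The flow from $\xi$ has $\rho(T_0)\ge2$ and $r(T_0)\le\delta_0/2$. By (3), outside an event of exponentially small probability, $\rho^n(T_0)\ge1$ and $r^n(T_0)\le\delta_0$. These inequalities imply $V(\xi^n(T_0))\ge\|\zeta^n(T_0)/\rho^n(T_0)\|^2$. Both sides are uniformly bounded, so (13) follows. ∎

## Appendix B. The sign of the rotation

**Lemma B.1.** *If $0<p_1<p_2<p_3$ and $p_1+p_2+p_3=1$, then the quantity $K$ in (12) is positive.*

*Proof.* In $I(p_1,p_2)$, substitute $u/(1-u)=(p_1/p_2)e^v$ and write $\tau=4p_1p_2\sinh^2(v/2)$. Combining the contributions of $v$ and $-v$ gives

$$I(p_1,p_2)=\int_{-\infty}^{\infty}\frac{p_1p_2(1-e^v)}{(p_2+p_1e^v)(1+2\tau)}\,dv=(p_1-p_2)\int_0^\infty\frac{\tau\,dv}{(1+2\tau)\big(\tau+(p_1+p_2)^2\big)} .$$

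Now $dv=d\tau/\sqrt{\tau(\tau+4p_1p_2)}$. Put $\Pi=p_1p_2p_3$ and

$$h_\tau(p)=\frac1{\big(\tau+(1-p)^2\big)\sqrt{\tau+4\Pi/p}} .$$

Then

$$K=\int_0^\infty\frac{\sqrt\tau}{1+2\tau}\,K_\tau\,d\tau,\qquad K_\tau=\sum_{\rm cyc}(p_1-p_2)(1-2p_3)\,h_\tau(p_3).$$

We show that $K_\tau>0$ for every $\tau>0$.

Suppose first that $p_3\ge1/2$. The three coefficients of $h_\tau$ sum to zero, so

$$K_\tau=(p_3-p_2)(1-2p_1)\big[h_\tau(p_2)-h_\tau(p_1)\big]+(p_2-p_1)(2p_3-1)\big[h_\tau(p_3)-h_\tau(p_2)\big].$$

This is positive because $h_\tau$ is strictly increasing on $(0,1)$.

Suppose now that $p_3<1/2$. On $(0,1/2)$ write $\psi(p)=(1-2p)h_\tau(p)=\psi_1(p)\psi_2(p)$, where

$$\psi_1(p)=\frac{1-2p}{\tau+(1-p)^2},\qquad \psi_2(p)=\sqrt{\frac p{\tau p+4\Pi}} .$$

The function $\psi_2$ is positive, strictly increasing and concave. The function $\psi_1$ is positive, and its derivative

$$\psi_1'(p)=-\frac{2\big(\tau+p(1-p)\big)}{\big(\tau+(1-p)^2\big)^2}$$

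is negative and decreasing. Therefore $\psi''=\psi_1''\psi_2+2\psi_1'\psi_2'+\psi_1\psi_2''<0$. Strict concavity gives

$$K_\tau=(p_3-p_1)\psi(p_2)-(p_3-p_2)\psi(p_1)-(p_2-p_1)\psi(p_3)>0 .\qquad∎$$
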